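\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newcommand{\Hi}{\mathcal H}
\newcommand{\Sc}{\mathcal S}
\newcommand{\V}{\mathcal V}
\newcommand{\Nc}{\mathcal N}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\CC}{CC_{\mathcal S}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\innp}[1]{\langle #1\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Pro}{P}
\DeclareMathOperator{\R}{R}
\DeclareMathOperator{\re}{Re}
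\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{d}

\begin{document}
\title{\sffamily Norm convergence of circumcentered methods\\ induced by commuting isometries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke, Ouyang and Wang proved that the circumcenter method induced by $m$ isometries of a Hilbert space, one of them the identity, converges weakly to the nearest common fixed point. They asked whether it converges in norm. We determine the exact range of $m$ in which it must do so for two classes of isometries. For commuting isometries the range is $m\le3$, and for powers of a single isometry it is $m\le4$. Norm convergence also holds for any number of consecutive powers. None of these results needs a regularity assumption. On the other hand, norm convergence can fail for four commuting orthogonal operators, and it can fail for $\{\Id,T^{\pm3},T^{\pm4}\}$, where $T$ is the product of the reflectors of two closed linear subspaces.
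\end{abstract}

\section{Introduction}

In all that follows,
\[
\boxed{\text{$\Hi$ is a real Hilbert space}}
\]
and $T_1,\dots,T_m\colon\Hi\to\Hi$ are isometries, not necessarily linear or surjective. We suppose that
\[
\boxed{\Sc=\{T_1,\dots,T_m\},\qquad T_1=\Id,\qquad F:=\textstyle\bigcap_{j=1}^m\Fix T_j\neq\varnothing.}
\]
The \emph{circumcenter mapping} $\CC$ sends $x$ to the point of $\aff\{T_1x,\dots,T_mx\}$ that has the same distance to all the points $T_jx$. Its iteration is the \emph{circumcentered isometry method} of Bauschke, Ouyang and Wang \cite{BOW}. Special cases are the Douglas--Rachford method for affine subspaces and its circumcentered version, due to Behling, Bello Cruz and Santos \cite{BCS}.

The general convergence theorem \cite[Theorem~4.7]{BOW} states that $\CC^kx$ tends weakly to $\Pro_Fx$, and \cite[Section~7]{BOW} asks whether the convergence is strong. The strong convergence results of that paper assume a norm cluster point in $F$, or a comparison operator that contracts towards $F$. Subsequent work gives further sufficient conditions for linear convergence \cite{BOWlin,BOWbam} and a sharp rate for two subspaces of $\RR^n$ \cite{BC}. These linear convergence theorems rest on finite dimension, a positive angle or a similar uniform estimate. We make no assumption of that kind.

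We prove two theorems.
\begin{itemize}
\item Theorem~\ref{thm:pos} replaces weak by norm convergence, for every starting point, if $\Sc$ consists of at most three commuting isometries, of at most four powers of one isometry, or of any number of consecutive powers of one isometry.
\item Theorem~\ref{thm:neg} shows that the numbers three and four are optimal in every infinite-dimensional Hilbert space. In particular, the question in \cite{BOW} has a negative answer even for five powers of one orthogonal operator, and even for a circumcentered reflection method built from two subspaces.
\end{itemize}

Both proofs turn the method into a recursion for spectral measures. This point of view goes back to Akaike \cite{Ak} and Forsythe \cite{Fo} for gradient methods; see \cite{VL,CST} for restarted Krylov methods in finite dimensions. For consecutive powers we adapt two classical arguments, on the zeros of kernel polynomials and on the Chebyshev--Markov--Stieltjes inequalities \cite{Sz}. Our counterexamples join infinitely many blocks, each of which turns a vector into an almost orthogonal one with little loss of norm. That plan is taken from Hundal \cite{Hu}, Paszkiewicz \cite{Pa}, and Kopeck\'a and Paszkiewicz \cite{KP}; see also \cite{BLW} for the Douglas--Rachford method with convex sets. Their blocks use nonlinear projectors or a freely chosen order of noncommuting projectors. Here the operators are linear and commute, and the method chooses every step itself, so the blocks have to be built differently.

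Section~\ref{sec:aux} collects the tools, and Section~\ref{sec:pos} proves norm convergence. The basic block is constructed in a planar model in Section~\ref{sec:plane} and is transferred to isometries in Section~\ref{sec:neg}.

As to notation, $\Pro_C$ is the projector onto $C$ and $\R_C:=2\Pro_C-\Id$. We write $\TT$ for the unit circle, $\mathbf 1:=(1,\dots,1)$, $e_1,e_2$ for the standard basis of $\RR^2$, and $\delta_z$ for the unit mass at $z$. Measures are finite and nonnegative, and spans are real.

\section{Auxiliary results}\label{sec:aux}

\subsection{Isometries and circumcenter mappings}

\begin{fact}\label{f:cc}
Let $x\in\Hi$.
\begin{enumerate}
\item {\rm\cite[Proposition~3.4 and Corollary~3.5]{BOWlin}} Every isometry of $\Hi$ is affine, and $F$ is a closed affine subspace.
\item {\rm\cite[Theorem~3.3]{BOW}} The point $\CC x$ exists and equals $\Pro_{\aff\{T_1x,\dots,T_mx\}}z$ for every $z\in F$.
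\item {\rm\cite[Theorem~4.7]{BOW}} The sequence $(\CC^kx)$ converges weakly to $\Pro_Fx$.
\end{enumerate}
\end{fact}

\begin{fact}\label{f:spec}
Let $A=(A_1,\dots,A_r)$ be commuting linear isometries and let $x\perp\bigcap_j\Fix A_j$. There is a measure $\mu$ on $\TT^r$, invariant under complex conjugation, such that $\mu(\{\mathbf 1\})=0$ and $\innp{p(A)x,q(A)x}=\int p\bar q\,d\mu$ for all real polynomials $p,q$. Negative powers are allowed if the $A_j$ are surjective.
\end{fact}

\begin{proof}
Complexify $\Hi$. By It\^o's theorem \cite[Proposition~I.6.2]{SNF}, commuting isometries extend to commuting unitaries on a larger space. Let $\mu$ be their joint spectral measure at $x$. Its Fourier coefficients are real, so it is invariant under conjugation. The mean ergodic theorem gives $\mu(\{\mathbf 1\})=\|\Pro_{\bigcap_j\Fix A_j}x\|^2=0$.
\end{proof}

\subsection{Orbits of measures}

Let $X$ be a metric space and let $\V$ be a finite-dimensional real space of continuous complex functions on $X$. All measures below have compact support.

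\begin{definition}
An \emph{orbit} is a finite or infinite sequence of measures $\mu_k$ together with functions $v_k\in\V$ such that
\begin{equation}\label{eq:orbit}
\mu_{k+1}=|1-v_k|^2\mu_k\qquad\text{and}\qquad(\forall\varphi\in\V)\quad\re\int\overline{(1-v_k)}\,\varphi\,d\mu_k=0.
\end{equation}
\end{definition}

The second condition says that $1-v_k$ has least $L^2(\mu_k)$ norm in $1+\V$. The choice $\varphi=v_k$ yields
\begin{equation}\label{eq:drop}
d_k:=\mu_k(X)-\mu_{k+1}(X)=\int|v_k|^2\,d\mu_k\ge0.
\end{equation}
Mass on the set $\{v_k=1\}$ is invisible in \eqref{eq:orbit}. We may therefore add such mass freely when we construct an orbit backwards in time.

\begin{definition}
A \emph{state} is a pair $(v,\nu)$, where $v\in\V$ and $\nu$ is a finitely supported measure. A \emph{backward step} from $(v,\nu)$ to $(v',\nu')$ consists of a finitely supported measure $\sigma$ on $\{v=1\}$, called the \emph{inserted} measure, such that $v'\ne1$ on the support of $\nu+\sigma$, $\nu'=|1-v'|^{-2}(\nu+\sigma)$, and
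\begin{equation}\label{eq:bal}
(\forall\varphi\in\V)\quad\re\int\frac{\varphi}{1-v'}\,d(\nu+\sigma)=0.
\end{equation}
A \emph{chain} is a finite succession of backward steps.
\end{definition}

\begin{lemma}\label{l:rev}
Let $(v^j,\nu^j)_{0\le j\le N}$ be a chain with inserted measures $\sigma^0,\dots,\sigma^{N-1}$, and put $\sigma^N:=0$. Then the measures $\mu_k:=\nu^{N-k}+\sigma^{N-k}$, $0\le k\le N$, form an orbit with $v_k:=v^{N-k}$.
\end{lemma}

\begin{proof}
Let $j\ge1$. Since $v^j=1$ on the support of $\sigma^j$, multiplying $\nu^j+\sigma^j$ by $|1-v^j|^2$ gives $\nu^{j-1}+\sigma^{j-1}$. Multiplying it by $\overline{1-v^j}$ gives $(1-v^j)^{-1}(\nu^{j-1}+\sigma^{j-1})$. Now use \eqref{eq:bal}.
\end{proof}

We solve \eqref{eq:bal} by perturbation. The following fact results from Brouwer's theorem, applied to $\Id-G'(y)^{-1}G_p$ on small balls around $y$.

\begin{fact}\label{f:zero}
Let $G$ be an $\RR^d$-valued $C^1$ map near $y\in\RR^d$, with $G(y)=0$ and $G'(y)$ invertible. If continuous maps $G_p$ converge to $G$ uniformly near $y$, then for large $p$ they have zeros $y_p$ with $y_p\to y$.
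\end{fact}

\section{Norm convergence}\label{sec:pos}

In this section $m\ge2$ and the elements of $\Sc$ commute. Negative powers of an isometry are admitted only when it is surjective. Fix $x\in\Hi$, put $x_k:=\CC^kx$, and translate so that $\Pro_Fx=0$. By Fact~\ref{f:cc}(i), the $T_j$ are then linear and $x\perp F$.

We apply Fact~\ref{f:spec} in one of two ways. In general we take $A=(T_2,\dots,T_m)$. If $\Sc$ consists of powers of an isometry $T$, we first replace $T$ by $T^g$, where $g$ is the greatest common divisor of the exponents. Then $F=\Fix T$ by Euclid's algorithm, and we take $A=T$. In both cases $T_j=\chi_j(A)$ for monomials $\chi_j$. On $X=\TT^r$ put
\[
\V:=\spn\{1-\chi_j\mid 1\le j\le m\},\qquad\Delta:=\sum_{j=1}^m|1-\chi_j|^2.
\]
The function $\Delta$ vanishes only at $\mathbf 1$. By Fact~\ref{f:cc}(ii), there is an orbit with $\mu_0=\mu$ and $x_{k+1}=(1-v_k)(A)x_k$. Thus $\mu_k(X)=\|x_k\|^2$ and $d_k=\|x_k-x_{k+1}\|^2$. Since $x_{k+1}$ is equidistant from $x_k$ and $T_jx_k$, we have
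\begin{equation}\label{eq:res}
\int\Delta\,d\mu_k=\sum_j\|x_k-T_jx_k\|^2\le4m\,d_k,\qquad\sum_kd_k\le\|x\|^2.
\end{equation}

\begin{lemma}\label{l:gain}
If $\int(|1-v_k|^2-1)_+\,d\mu_k\le Cd_k$ for some $C$ and all $k$, then $\|x_k\|\to0$.
\end{lemma}

\begin{proof}
For $l\ge k$ and every Borel set $E$ we have $\mu_l(E)\le\mu_k(E)+C\sum_{j\ge k}d_j$. Take $E=\{\Delta\le t\}$ with $t>0$. By \eqref{eq:res}, $\mu_l(X\smallsetminus E)\to0$, so
\[
\lim_l\|x_l\|^2\le\mu_k(\{\Delta\le t\})+C\sum_{j\ge k}d_j.
\]
Let $t\downarrow0$, recall that $\mu_k(\{\mathbf 1\})=0$, and then let $k\to\infty$.
\end{proof}

\begin{lemma}\label{l:sign}
Suppose there are a constant $C$ and a neighborhood $O$ of $\mathbf 1$ such that each $v\in\V$ admits a sign $\varsigma\in\{-1,1\}$ with $\varsigma\re v\le C\sqrt\Delta\,|v|$ on $O$. Then $\|x_k\|\to0$.
\end{lemma}

\begin{proof}
As $\Delta$ is bounded away from zero outside $O$, we may enlarge $C$ and assume $O=X$. Put $u:=|1-v_k|^2-1=|v_k|^2-2\re v_k$. If the sign of $v_k$ is $-1$, then $u_+\le|v_k|^2+2C\sqrt\Delta|v_k|$. If it is $1$, then $u_-\le2C\sqrt\Delta|v_k|$, and $\int u_+\,d\mu_k\le\int u_-\,d\mu_k$ by \eqref{eq:drop}. In both cases the Cauchy--Schwarz inequality, \eqref{eq:drop} and \eqref{eq:res} give $\int u_+\,d\mu_k\le(1+4C\sqrt m)d_k$. Apply Lemma~\ref{l:gain}.
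\end{proof}

\begin{theorem}\label{thm:pos}
Suppose that one of the following holds:
\begin{enumerate}
\item the elements of $\Sc$ commute and $m\le3$;
\item $\Sc$ consists of powers of one isometry and $m\le4$;
\item $\Sc$ consists of consecutive powers of one isometry.
\end{enumerate}
Then $\|\CC^kx-\Pro_Fx\|\to0$ for every $x\in\Hi$.
\end{theorem}

\begin{proof}
(i): Write $v\in\V$ as $\sum_jc_j\chi_j$ with $\sum_jc_j=0$. As $m\le3$, there are an index $l$ and a sign $\varsigma$ with $\varsigma c_j\ge0$ for all $j\ne l$. Then
\[
\varsigma\re(\bar\chi_lv)=\sum_{j\ne l}|c_j|\bigl(\re(\bar\chi_l\chi_j)-1\bigr)\le0.
\]
Hence $\varsigma\re v\le|1-\chi_l||v|\le\sqrt\Delta\,|v|$, and Lemma~\ref{l:sign} applies.

(ii): By (i) we may assume that there are three distinct nonzero exponents $l_1,l_2,l_3$. For $v=\sum_jc_j(1-\zeta^{l_j})$ write
\[
v(e^{\ii\theta})=\theta^2a(\theta^2)+\ii\theta\,b(\theta^2),
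\]
where $a$ and $b$ are real entire functions that depend linearly on $c\in\RR^3$. The functionals
\[
b(0)=-\sum_jc_jl_j,\qquad a(0)=\tfrac12\sum_jc_jl_j^2,\qquad b'(0)=\tfrac16\sum_jc_jl_j^3
\]
are linearly independent. By continuity, there are $s_0\in\,]0,1]$ and $C_1$, independent of $c$, such that
\[
\|c\|\le C_1\Bigl(|a(s)|+|b(s)|+\frac{|b(s)-b(t)|}{|s-t|}\Bigr)
\]
for all distinct $s,t\in[0,s_0]$. Since $|a(s)-a(t)|$ is at most a constant times $|s-t|\,\|c\|$, it follows that
\[
|a(s)-a(t)|\le C_2\bigl(|s-t|\,|a(s)|+|b(s)|+|b(t)|\bigr).
\]
Decrease $s_0$ so that $C_2s_0\le\frac12$. If $a(s)>2C_2|b(s)|$ and $a(t)<-2C_2|b(t)|$, then the last inequality gives $a(s)+|a(t)|<a(s)+\frac12|a(t)|$, which is impossible. So there is a sign $\varsigma$ with $\varsigma a\le2C_2|b|$ on $[0,s_0]$. Consequently $\varsigma\re v\le2C_2|\theta||v|$ for $\theta^2\le s_0$. As $|\theta|=O(\sqrt\Delta)$ near $\theta=0$, Lemma~\ref{l:sign} applies.

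(iii): Let $-l$ be the least exponent. We may assume that no iterate is zero. Fix $k$ and put $q:=\zeta^l(1-v_k)$. This is a real polynomial of degree less than $m$ with $q(1)=1$. Since $\mu_k$ is invariant under conjugation, \eqref{eq:orbit} gives
\begin{equation}\label{eq:rep}
\int\bar q\,p\,d\mu_k=p(1)\|x_{k+1}\|^2
\end{equation}
for all real polynomials $p$ of degree less than $m$, and hence for all complex ones. The choice $p=1-\zeta$ shows that $q$ is not constant, because $\re(1-\zeta)>0$ holds $\mu_k$-almost everywhere.

Suppose $q=(\zeta-\zeta_0)q_0$. The number $I:=\int(1-\zeta)|q_0|^2d\mu_k$ has positive real part. With $p=(\zeta-1)q_0$, identity \eqref{eq:rep} reads $\bar I+\bar\zeta_0I=0$. Thus all zeros of $q$ lie on $\TT$. Let $e^{\pm\ii\theta_0}$, with $0<\theta_0\le\pi$, be those nearest to $1$, and let $J$ be the arc $|\theta|<\theta_0$. On $J$ the function $\theta\mapsto\log|q(e^{\ii\theta})|$ is even and concave, so $|q|\le1$ there. If $\theta_0=\pi$, the integral in Lemma~\ref{l:gain} is zero. Otherwise use \eqref{eq:rep} with the polynomial
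\[
p:=\frac{(2-2\cos\theta_0)\,\zeta\,q}{\zeta^2-2\zeta\cos\theta_0+1},\qquad\text{for which}\qquad p(1)=1,\quad\bar qp=|q|^2\frac{1-\cos\theta_0}{\cos\theta-\cos\theta_0}.
\]
Outside $J$ we have $\bar qp\le0$. On $J$ we have $|p|\le1$ by the same concavity argument, so $\bar qp\le1$. Hence $\|x_{k+1}\|^2\le\mu_k(J)$, that is, $\mu_k(\TT\smallsetminus J)\le d_k$. Therefore
\[
\int(|1-v_k|^2-1)_+\,d\mu_k\le\int_{\TT\smallsetminus J}(1+2|v_k|^2)\,d\mu_k\le3d_k,
\]
and Lemma~\ref{l:gain} applies.
\end{proof}

\section{Transfer of mass in the plane}\label{sec:plane}

In this section $X=\RR^2$, and $\V$ is the space of linear functionals, identified with $\RR^2$. Condition \eqref{eq:bal} becomes
\begin{equation}\label{eq:pbal}
\int\frac{z}{1-\innp{v',z}}\,d(\nu+\sigma)(z)=0.
\end{equation}
We construct a chain whose orbit carries a unit mass from $e_1$ to $e_2$ almost without loss. It is steered by small masses placed far from the origin.

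\subsection{The limiting recursion}

We begin with the recursion that remains when the steering masses are sent to infinity. For $\lambda\in\,]0,1[$ put
\[
b^1:=(1,\lambda),\qquad a^1:=\bigl(\lambda,(1-\lambda)^{-2}\bigr),\qquad W_0:=\lambda/(1-\lambda).
\]
Given $a^k$, $b^k$ and $W_{k-1}$, define
\[
W_k:=\innp{b^k,a^k}^2/W_{k-1},\qquad\tau_k:=-b^k_1/b^k_2.
\]
A \emph{move} is the choice of $s\in\,]-1,\infty[^2$ with
\begin{equation}\label{eq:move}
s_2\ne0\qquad\text{and}\qquad\omega_k:=\innp{s,a^k}-W_k>0.
\end{equation}
It produces
\[
b^{k+1}_i:=\frac{s_i}{1+s_i},\qquad a^{k+1}_i:=(1+s_i)^2a^k_i,\qquad t_{k+1}:=\frac{(a_2^k-W_k/s_2)(1+s_2)}{a_1^k(1+s_1)}.
\]
Direct substitution shows that
\begin{equation}\label{eq:ident}
\innp{b^{k+1},a^{k+1}}=\sum_ia^k_i(s_i+s_i^2)>0,\qquad b_1^{k+1}+t_{k+1}b_2^{k+1}=\frac{\omega_k}{a_1^k(1+s_1)}>0.
\end{equation}

\begin{lemma}\label{l:rec}
Let $\eps,\eta\in\,]0,\frac1{10}]$. There are $\lambda$ and finitely many moves, ending at an index $K$, such that
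\[
|a_1^K-1|<3\eta,\qquad a_2^K<2\eta,\qquad\tau_K=(1-\eps)a_2^K/a_1^K,
\]
and the numbers $\tau_1,\dots,\tau_K,t_2,\dots,t_K$ are pairwise distinct.
\end{lemma}

\begin{proof}
We drop the index $k$, and $o(1)$ refers to $\lambda\downarrow0$. In the first two phases we provisionally allow $\omega_k=0$. Such a move multiplies $W$ by $(1+\sum_ia_is_i^2/W)^2\ge1$. Initially $W=W_1=(4+o(1))\lambda$.

\emph{First phase.} While $a_1<\eta$, take $s_i=W/(2a_i)$. Then $a_i$ increases by $W(1+s_i/2)$, so the phase ends after finitely many moves. Since $a_2\ge1$, we have $s_2\le s_1/10$. If $s_1\le3$, then $W$ is multiplied by
\[
\bigl(1+\tfrac12(s_1+s_2)\bigr)^2\le(1+0.55s_1)^2\le(1+s_1)^{3/2}.
\]
The last inequality follows from the concavity of $(1+s)^{3/4}$ and from $2.65<4^{3/4}$. So neither $W/a_1^{3/4}$ nor $s_1$ increases. As $s_1=2+o(1)$ at the start, this holds throughout the phase, and $W\le5\lambda^{1/4}a_1^{3/4}$. Moreover, $a_2$ increases less than $a_1$. At the end of the phase we therefore have
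\[
W=o(1),\qquad a_1=\eta+o(1),\qquad 1\le a_2\le1+\eta+o(1).
\]

\emph{Second phase.} While $a_2>\eta$, take $s_1=(1+\eta)W/(\eta a_1)$ and $s_2=-W/(\eta a_2)$. As long as $W\le\eta^2/2$, we have $|s_2|\le\frac12$, and $a_2$ decreases by $(2+s_2)W/\eta\ge W$. At the same time $\log W$ increases by at most $CW$, where $C$ depends only on $\eta$. Hence $\log W+Ca_2$ does not increase. By induction, $W=o(1)$ uniformly during this phase, and the phase is finite. Each increment of $a_1$ is $1+\eta+o(1)$ times the corresponding decrement of $a_2$. At the end,
\[
W=o(1),\qquad a_2=\eta+o(1),\qquad1+\eta-\eta^2+o(1)\le a_1\le1+2\eta+o(1).
\]

\emph{Last move.} Choose $s_2$ between $2W/(\eps a_2)$ and $3W/(\eps a_2)$, and let $s_1$ be the root near $0$ of
\[
a_1s_1(1+s_1)=-(1-\eps)a_2s_2(1+s_2).
\]
This equation is the required formula for $\tau_K$. Also $\innp{s,a}=\eps a_2s_2+O(W^2)>W$, and $a$ changes by $o(1)$.

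Now fix a small $\lambda$ and the number of moves in each phase. By continuity, we may perturb the moves of the first two phases, one after another, so that \eqref{eq:move} holds while the last move and the final inequalities remain valid. Each perturbed $s$ ranges over an open set, on which $t_{k+1}$ and $\tau_{k+1}$ are nonconstant rational functions. In the last move both are strictly increasing functions of $s_2$. So at every move we can avoid all earlier values of $t$ and $\tau$. Finally, $t_{k+1}\ne\tau_{k+1}$ by \eqref{eq:ident}.
\end{proof}

\subsection{An exact chain on four vertical lines}

\begin{proposition}\label{p:plane}
Let $\eps,\eta\in\,]0,\frac1{10}]$. There are $h\ge1$ and $L_0$ with the following property. For $L\ge L_0$, $c\in[2,4]$ and $D:=hL$, there is a chain $(v^j,\nu^j)_{0\le j\le N}$ with $N\ge2$, $v^0=(\frac12,\frac1D)$ and $\nu^0=\delta_{e_2}$ such that:
\begin{enumerate}
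\item $\sigma^0$ has three atoms, with first coordinates $0$, $1$ and $L$, and every atom inserted later has first coordinate $1$, $L$ or $cL$;
\item $v_2^j\ne0$ for $j<N$, and $v^N=(\alpha,0)$ with $|\alpha/\eps-1|<\eta$;
\item $\sigma^{N-1}$ is a single atom, and in the last step the Jacobian of \eqref{eq:pbal} with respect to $\alpha$ and the mass of this atom is invertible;
\item $|(1-\eps)^2\nu^N(\{e_1\})-1|<3\eta$ and $\nu^N(\RR^2\smallsetminus\{e_1\})<2\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take the data of Lemma~\ref{l:rec}, and choose $h\ge1$ so that all $|t_k|$ and $|\tau_k|$ are at most $h/16$. It suffices to construct the chain eventually along every sequence of pairs $(L,c)$ in which $L\to\infty$ and $c$ converges. Asymptotic notation refers to such a sequence, and in limiting equations $c$ denotes the limit. In each step we write $q:=1-\innp{v',\cdot}$.

\emph{First step.} The line $\{v^0=1\}$ contains
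\[
A:=(0,D),\qquad B:=(1,D/2),\qquad B':=\bigl(L,D(1-L/2)\bigr).
\]
Take $v'=b^1$. For large $L$ we have $q(B)<0<q(B')$. Insert the mass $L^{-2}|q(B)|$ at $B$ and the mass $L^{-3}q(B')$ at $B'$. Together they contribute $-L^{-2}B+L^{-3}B'=(0,O(1/L))$ to \eqref{eq:pbal}. If we also insert a mass $\omega$ at $A$, the equation reduces to
\[
\frac1{1-\lambda}+\frac{\omega D}{1-\lambda D}+O(1/L)=0.
\]
Its solution is $\omega=W_0+o(1)$. After this step we insert the mass $\lambda$ at $e_1\in\{b^1=1\}$; formally, it is part of the next inserted measure.

We have now reached the case $k=1$ of the following situation.
\begin{quote}
$(\mathrm H_k)$ The current functional is $b^k+o(1)$. The mass at $e_i$ is $a_i^k+o(1)$, and the mass at $A$ is $(W_{k-1}+o(1))(Db_2^k)^{-2}$. The other atoms, which we call \emph{old}, have masses $O(L^{-2})$. They lie at $B$ and $B'$, at $L(1,t_j+o(1))$ for $2\le j\le k$, and at $cL(1,\tau_j+o(1))$ for $1\le j<k$.
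\end{quote}
In each later step, the old atoms $z$ will satisfy
\begin{equation}\label{eq:old}
1/q(z)=O(1)\qquad\text{and}\qquad z/q(z)=O(L),
\end{equation}
uniformly for the unknowns near their limiting values. They then contribute $O(1/L)$ to \eqref{eq:pbal}, and their masses remain $O(L^{-2})$. For $k<K$ we pass from $(\mathrm H_k)$ to $(\mathrm H_{k+1})$ in two steps.

\emph{Short step.} Put $\gamma:=c-1-c(t_{k+1}-\tau_k)/h\ge\frac12$. The current line $\{v=1\}$ contains a point $cL(1,\tau_k+o(1))$. Insert the mass $a_1^k\gamma/(cL)$ there, and seek
\[
v'=\Bigl(\frac\alpha L,\ \frac{1+\beta/L}{D}\Bigr),\qquad\text{so that}\qquad q(A)=-\beta/L,
\]
with $(\alpha,\beta)$ near
\[
\alpha_*:=1-t_{k+1}/h,\qquad\beta_*:=\frac{W_{k-1}}{hb_2^k\innp{b^k,a^k}}\ne0.
\]
At $\alpha=\alpha_*$, the value of $q$ tends to $(t_{k+1}-t_j)/h\neq0$ at $L(1,t_j+o(1))$, and to $1-c+c(t_{k+1}-\tau_j)/h\le-\frac12$ at $cL(1,\tau_j+o(1))$. Also $q(B)\to\frac12$ and $q(B')\sim L/2$. This proves \eqref{eq:old}. The left side of \eqref{eq:pbal} thus converges uniformly near $(\alpha_*,\beta_*)$ to
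\[
a^k-\frac{W_{k-1}}{h(b_2^k)^2\beta}\,e_2+\frac{a_1^k\gamma}{1-c\alpha-c\tau_k/h}\,(1,\tau_k).
\]
At $(\alpha_*,\beta_*)$ the last denominator is $-\gamma$. Since $a_2^k-a_1^k\tau_k=\innp{b^k,a^k}/b_2^k$, the expression vanishes there. Its Jacobian is triangular with nonzero diagonal, so Fact~\ref{f:zero} provides the step. Afterwards the masses at $e_i$ are still $a_i^k+o(1)$, the new atom has mass $O(1/L)$, and the mass at $A$ tends to $W_{k-1}(hb_2^k\beta_*)^{-2}=W_k$.

\emph{Long step.} The line $\{v=1\}$ of the functional just found contains a point $L(1,t_{k+1}+o(1))$. Insert the mass $\omega_k$ there, and seek $v'$ near $b^{k+1}$. We have $b_2^{k+1}\ne0$, and $\tau_{k+1}$ differs from all $t_j$ and $\tau_j$ with $j\le k$. Hence $z/q(z)=O(1)$ and $1/q(z)=O(1/L)$ at the old atoms and at the atom inserted in the short step. The left side of \eqref{eq:pbal} converges uniformly near $b^{k+1}$ to
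\[
\Bigl(\frac{a_1^k}{1-v_1'},\ \frac{a_2^k}{1-v_2'}-\frac{W_k}{v_2'}\Bigr)-\frac{\omega_k}{v_1'+t_{k+1}v_2'}\,(1,t_{k+1}).
\]
At $v'=b^{k+1}$ both terms equal $a_1^k(1+s_1)(1,t_{k+1})$, by the definition of $t_{k+1}$ and by \eqref{eq:ident}. The Jacobian is the sum of a positive diagonal matrix and a positive semidefinite matrix. Fact~\ref{f:zero} provides the step, and dividing the masses by $q^2$ gives $(\mathrm H_{k+1})$.

\emph{Last step.} Starting from $(\mathrm H_K)$, insert an unknown mass $\omega$ at the point $cL(1,\tau_K+o(1))$ of the current line, and seek $v'=(\alpha,0)$ with $\alpha$ near $\eps$. As $q(z)=1-\alpha z_1$, the bounds \eqref{eq:old} hold at the old atoms and also at $A$, whose mass is $O(L^{-2})$. The limit of the left side of \eqref{eq:pbal} is
\[
\Bigl(\frac{a_1^K}{1-\alpha},\ a_2^K\Bigr)-\frac\omega\alpha\,(1,\tau_K).
\]
By Lemma~\ref{l:rec}, it vanishes at $\alpha=\eps$ and $\omega=\eps a_1^K/(1-\eps)>0$. Its Jacobian determinant there is $-a_1^K\tau_K\eps^{-1}(1-\eps)^{-2}\ne0$. The first derivatives converge as well, because $z_1/q(z)$ is bounded on all atoms. Fact~\ref{f:zero} now gives a step satisfying (ii) and (iii). The final masses tend to $a_1^K(1-\eps)^{-2}$ at $e_1$, to $a_2^K$ at $e_2$, and to $0$ at the other atoms. This proves (iv), and (i) holds by construction.
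\end{proof}

\section{Failure of norm convergence}\label{sec:neg}

We treat two models at the same time.
\begin{itemize}
\item[(C)] $X=\TT^3$, $\V=\spn\{1-\zeta_1,1-\zeta_2,1-\zeta_3\}$, and $\xi_*=\mathbf 1$.
\item[(P)] $X=[-1,1]$ with variable $y=\cos\theta$, $\V=\spn\{1-\cos3\theta,1-\cos4\theta\}$, and $\xi_*=1$.
\end{itemize}
In both models the elements of $\V$ are Lipschitz and vanish at $\xi_*$. Fix a norm on $\V$. We write the argument for $\dim\V=3$. \emph{In model {\rm(P)}, the functions $g_p$ below and all third coordinates are to be omitted.}

\subsection{Coordinates}

Call $\xi$ a \emph{stable zero} of $n\in\V$ if, whenever $n_j\to n$ in $\V$ and $r_j\to0$ in $\RR$, the equations $n_j(\xi_j)=r_j$ have solutions for large $j$ with $\xi_j\to\xi$. Call it \emph{positively stable} if this holds whenever all $r_j>0$. Simple interior zeros in (P) are stable. By Fact~\ref{f:zero}, so are the zeros in (C) at which the differential of $n\colon\TT^3\to\mathbb C$ is onto. A limit of stable zeros of $n$ is stable.

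\begin{lemma}\label{l:frame}
In either model there are a finite set $X_0\ni\xi_*$ and a nonempty set $\Nc\subseteq\V$ of unit vectors, each having $\xi_*$ as a positively stable zero, with the following property. Given $n^-\in\Nc$ and $R>1$, there are $n\in\Nc$, $L\ge R$ and $c\in[2,4]$, and for all large integers $p$ there are $f_p,g_p\in\V$ and stable zeros $\xi_p(r)$ of $n$, where $r\in\{1,L,cL\}$, such that:
\begin{enumerate}
\item $(f_p,n,g_p)$ is a basis of $\V$, $f_p$ is a positive multiple of $n^-$, $\|f_p\|\ge R$ and $\|g_p\|\le\|f_p\|$;
\item $f_p(\xi_p(r))\to r$ and $g_p(\xi_p(r))\to\ii\sqrt r$ as $p\to\infty$;
\item $\dist(\xi_p(1),\xi_*)\le1/R$ and $\dist(\xi_p(r),X_0)\le1/R$;
\item $|f_p|\ge R$ on $X_0\smallsetminus\{\xi_*\}$, and this set is empty in model {\rm(C)}.
\end{enumerate}
\end{lemma}

\begin{proof}
(C): Identify $n\in\RR^3$ with $\sum_jn_j(1-\zeta_j)$, and take powers of vectors entrywise. If $0<\ell_1<\ell_2<\ell_3$, then $\ell,\ell^2,\ell^4$ are linearly independent by Descartes' rule of signs. So there is a unique unit vector $n[\ell]$ orthogonal to $\ell$ and $\ell^2$ with $n[\ell]\cdot\ell^4>0$, and none of its entries is zero. Let $\Nc$ consist of these vectors, and let $X_0:=\{\xi_*\}$.

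For $n=n[\ell]$, consider the system
\[
\sum_jn_j\frac{\sin\theta y_j}{\theta}=0,\qquad\sum_jn_j\frac{1-\cos\theta y_j}{\theta^2}=0.
\]
It is analytic and even in $\theta$, and it holds at $(\theta,y)=(0,\ell)$. Its Jacobian in $y$ at that point has the independent rows $(n_j)$ and $(n_j\ell_j)$. The implicit function theorem gives solutions $y(\theta)=\ell+O(\theta^2)$. The points $\psi(\theta):=(e^{\ii\theta y_j(\theta)})_j$ are zeros of $n$. For small $\theta>0$, the partial derivatives $-\ii n_j\psi_j(\theta)$ span $\mathbb C$ over $\RR$. Hence these zeros are stable, and so is their limit $\xi_*$.

Given $n^-=n[\ell^-]$, take $\ell:=(\ell^-)^2$, $n:=n[\ell]$, $L:=R$ and $c:=2$. Then $n^-\cdot\ell=0<n^-\cdot\ell^2$, and so
\[
n^-(\psi(\theta))=\tfrac12(n^-\cdot\ell^2)\theta^2+O(\theta^3).
\]
Put
\[
f_p:=\frac{2p^2}{n^-\cdot\ell^2}\,n^-,\qquad g_p:=\frac{p}{\ell_1}(\zeta_1-1),\qquad\xi_p(r):=\psi(\sqrt r/p).
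\]
The vectors $n^-$ and $n$ span $\ell^\perp$, which does not contain $g_p$. This gives the basis in (i). The remaining assertions follow from the displayed formulas.

(P): We have $\varphi_3:=1-\cos3\theta=(1-y)(1+2y)^2$ and $\varphi_4:=1-\cos4\theta=8y^2(1-y^2)$. The quotient $u:=\varphi_4/\varphi_3$ satisfies
\[
u(y)-\frac{16}9=\frac{8(y-1)(9y^2+10y+2)}{9(1+2y)^2}.
\]
The right side has simple zeros at $1$ and at $y_\pm:=(-5\pm\sqrt7)/9$. Moreover $\varphi_3(y_+)=0.286\ldots$ and $\varphi_3(y_-)=0.903\ldots$, so $3<\varphi_3(y_-)/\varphi_3(y_+)<4$. Put $X_0:=\{1,y_+,y_-\}$, and choose $y_0\in\,]0,1[$ with $u'>0$ on $[y_0,1]$. Let $\Nc$ consist of the normalizations of
\[
n_t:=\varphi_4-u(t)\varphi_3,\qquad y_0<t<1.
\]
Since $n_t>0$ on $]t,1[$, the intermediate value theorem shows that $1$ is a positively stable zero of $n_t$.

Let $n^-$ be the normalization of $n_{t^-}$, and let $t\in\,]t^-,1[$ be close to $1$. Then $n_t$ has simple zeros at $t$ and at two points $\xi_\pm$, which tend to $y_\pm$ as $t\uparrow1$. At each of these three zeros, $n_{t^-}=(u(t)-u(t^-))\varphi_3$. So the function $f:=n_{t^-}/n_{t^-}(t)$ takes the values $1,L,cL$ at $t,\xi_+,\xi_-$, where
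\[
L:=\varphi_3(\xi_+)/\varphi_3(t),\qquad c:=\varphi_3(\xi_-)/\varphi_3(\xi_+).
\]
As $t\uparrow1$, the numbers $L$, $\|f\|$ and $f(y_\pm)$ tend to infinity, and eventually $c\in[2,4]$. Fix $t$ close enough to $1$. The assertions then hold with $n:=n_t/\|n_t\|$, $f_p:=f$ and the zeros $t,\xi_+,\xi_-$, all independent of $p$.
\end{proof}

\subsection{One block}

The next definition records what one block passes on to the next.

\begin{definition}
Let $n\in\Nc$ and $\rho>0$. A state $(w,\nu)$ is \emph{$(n,\rho)$-admissible} if:
\begin{itemize}
\item[(A1)] $\|w\|\ge1/\rho$ and $\bigl\|w/\|w\|-n\bigr\|\le\rho$;
\item[(A2)] $\nu=\delta_P+\tilde\nu$, where $\dist(P,\xi_*)\le\rho$, $|w(P)-1|\le\rho$, and $\tilde\nu$ is a measure of mass at most $\rho$;
\item[(A3)] every atom $\xi$ of $\tilde\nu$ satisfies either $\dist(\xi,\xi_*)\le\rho$ and $\dist(w(\xi),\{0,1\})\le\rho$, or $\dist(\xi,X_0)\le\rho$ and $|w(\xi)|\ge1/\rho$.
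\end{itemize}
\end{definition}

\begin{proposition}\label{p:block}
Let $n^-\in\Nc$ and $\eps^-,\rho^-\in\,]0,\frac1{10}]$. There are $n\in\Nc$, $\eps\in\,]0,\eps^-/2]$, $\rho\in\,]0,\rho^-/2]$, $N\ge2$ and $M$ with the following property. For every $(n,\rho)$-admissible $(w,\nu)$, there is a chain of $N$ steps from $(\eps w,\nu)$ to a state $(\eps^-w^-,\kappa\nu^-)$ such that:
\begin{enumerate}
\item $(w^-,\nu^-)$ is $(n^-,\rho^-)$-admissible and $0<\kappa\le(1+\rho^-)(1-\eps^-)^{-2}$;
\item $\|w^-\|\le M$, and all functions in the chain have norm at most $M(1+\|w\|)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: choice of parameters.} Apply Proposition~\ref{p:plane} to $\eps^-$ and $\eta:=\rho^-/10$, obtaining $h$ and $L_0$. Apply Lemma~\ref{l:frame} with $R:=\max\{L_0,2/\eps^-,2/\rho^-\}$. Fix the planar chain $(v^j,\nu^j)_{0\le j\le N}$ for the resulting $L$ and $c$, and put $\eps:=1/D\le\eps^-/2$. For $w\in\V$ write
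\[
\Phi:=\bigl(f_p,\ w-\tfrac D2f_p,\ g_p\bigr)\colon X\to\mathbb C^3,\qquad v\cdot\Phi:=\sum_iv_i\Phi_i\quad(v\in\RR^3).
\]
Say that two points are \emph{$p$-close} if their distance, and the differences of the values of $f_p$ and of $g_p$ at them, are at most $1/p$. For each large $p$, choose $\rho_p\in\,]0,\rho^-/2]$ with $\rho_p\|f_p\|\le1/p$, so small that the following hold for every $(n,\rho_p)$-admissible $(w,\nu)$:
\begin{itemize}
\item[(a)] the components of $\Phi$ form a basis of $\V$;
\item[(b)] the equation $\eps w=1$ has a solution $p$-close to $\xi_*$;
\item[(c)] if $|v|\le p$, $|v_2|\ge1/p$ and $r\in\{1,L,cL\}$, then $v\cdot\Phi=1$ has a solution $p$-close to $\xi_p(r)$.
\end{itemize}
This is possible by (A1) and Lemma~\ref{l:frame}. For (c), note that with $p$ fixed and $\rho_p\downarrow0$ we have $v\cdot\Phi/(v_2\|w\|)\to n$ and $1/(v_2\|w\|)\to0$, uniformly in $v$ and $w$.

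Take an arbitrary sequence of $(n,\rho_p)$-admissible states $(w,\nu)$; we suppress their index $p$. We show that the conclusion holds for all large $p$ with $M=C\|f_p\|$, where $C$ depends only on $\eps^-$ and the planar chain. This suffices: if no $p$ worked for all admissible states, we could choose a failing state for each $p$. From now on, limits refer to $p\to\infty$.

\emph{Step 2: following the planar chain.} For $z_1\ge0$ put $\Gamma(z):=(z_1,z_2,\ii\sqrt{z_1})$. By induction on $j<N$ we construct states $(v_p^j\cdot\Phi,\nu_p^j)$ with $v_p^j\to(v^j,0)$. The measure $\nu_p^j$ will have two parts. The first has one atom $\xi$ for each atom $z$ of $\nu^j$, with $\Phi(\xi)\to\Gamma(z)$ and with mass tending to that of $z$. The second is a \emph{remainder} of mass $o(1)$ on the support of $\tilde\nu$.

Since $\rho_p\|f_p\|\to0$, the functions $f_p$ and $g_p$ vary by $o(1)$ on balls of radius $\rho_p$. Thus $\Phi(P)\to\Gamma(e_2)$. As $\eps w=(\frac12,\frac1D,0)\cdot\Phi$, the case $j=0$ follows.

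Suppose state $j$ has been constructed. For each atom $z$ of $\sigma^j$, Proposition~\ref{p:plane}(i) and (ii) allow us to use (b) or (c). We obtain a point $\xi$ with
\[
v_p^j\cdot\Phi(\xi)=1,\qquad f_p(\xi)\to z_1,\qquad g_p(\xi)\to\ii\sqrt{z_1}.
\]
Because $v_2^j\ne0$, these relations force $\Phi(\xi)\to\Gamma(z)$. Insert at $\xi$ the mass of $z$, and call the inserted measure $\sigma_p^j$. By (a), condition \eqref{eq:bal} for $v\cdot\Phi$ is
\begin{equation}\label{eq:G}
G_p(v):=\re\int\frac{\Phi}{1-v\cdot\Phi}\,d(\nu_p^j+\sigma_p^j)=0.
\end{equation}

Let $j+1<N$, and let $v$ be near $(v^{j+1},0)$. At atoms of the first kind in (A3), $\Phi$ is within $o(1)$ of $0$ or of $\Gamma(e_2)$. At atoms of the second kind, $|\Phi_2|\to\infty$ and $|\Phi_1|+|\Phi_3|=o(|\Phi_2|)$. Both statements hold uniformly. Since $v_2^{j+1}\notin\{0,1\}$, the function $(1+|\Phi|)/|1-v\cdot\Phi|$ is uniformly bounded on the support of $\tilde\nu$. The remainder therefore contributes $o(1)$, and $G_p$ converges uniformly near $(v^{j+1},0)$ to
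\[
G(v):=\re\int\frac{\Gamma}{1-v\cdot\Gamma}\,d(\nu^j+\sigma^j).
\]
At $(v^{j+1},0)$ the denominator $q:=1-\innp{v^{j+1},\cdot}$ is real. The first two components of $G$ vanish there by \eqref{eq:pbal}, and the third vanishes because $\Gamma_3$ is purely imaginary. The Jacobian is
\begin{equation}\label{eq:jac}
\re\int\frac{\Gamma\Gamma^{\mathsf T}}{q^2}\,d(\nu^j+\sigma^j)=\int\frac1{q(z)^2}\begin{pmatrix}zz^{\mathsf T}&0\\0&-z_1\end{pmatrix}d(\nu^j+\sigma^j)(z).
\end{equation}
It is invertible, because all atoms have $z_1\ge0$ and they include $e_2$ and a point with $z_1=1$. Fact~\ref{f:zero} gives state $j+1$. By the uniform bound above, the integral of $1+|\Phi|^2$ against the new remainder is $o(1)$.

\emph{Step 3: the last step.} For $j+1=N$, we solve \eqref{eq:G} with $v_2=0$. The unknowns are $v_1$ near $\alpha$, $v_3$ near $0$, and the mass of the single inserted atom. On the support of $\tilde\nu$, the denominator $1-v_1f_p-v_3g_p$ stays away from zero. Indeed, it tends to $1$ near $\xi_*$. Near the other points of $X_0$, which occur only in (P), we have $|v_1f_p|\ge\frac32$ because $\alpha R\ge2(1-\eta)$. By the last sentence of Step~2, the remainder again contributes $o(1)$.

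The limiting Jacobian has the block form \eqref{eq:jac}, with the upper block replaced by the matrix in Proposition~\ref{p:plane}(iii). Fact~\ref{f:zero} therefore gives a last state $(v_p^N\cdot\Phi,\nu_p^N)$, where $v_p^N=(\alpha_p,0,\beta_p)\to(\alpha,0,0)$ and $\nu_p^N$ has the form described in Step~2.

\emph{Step 4: admissibility.} Let $P^-$ be the atom corresponding to $e_1$, let $\kappa$ be its mass, and put
\[
w^-:=(\alpha_pf_p+\beta_pg_p)/\eps^-,\qquad\nu^-:=\nu_p^N/\kappa.
\]
Let $p$ be large. Proposition~\ref{p:plane}(iv) gives the bound on $\kappa$, and shows that $\nu^--\delta_{P^-}$ has mass less than $4\eta<\rho^-$. By Lemma~\ref{l:frame}(i), $w^-/\|w^-\|\to n^-$ and $\|w^-\|\ge R/2\ge1/\rho^-$. This is (A1).

An atom corresponding to a point with $z_1\in\{0,1\}$ lies within $1/R+o(1)$ of $\xi_*$. The value of $w^-$ there tends to $z_1\alpha/\eps^-$, which is within $\eta$ of $z_1$. In particular, (A2) holds. An atom corresponding to a point with $z_1\in\{L,cL\}$ lies within $1/R+o(1)$ of $X_0$, and $|w^-|\ge R/2$ there. An atom of the remainder lies within $\rho_p$ of a point of $X_0$. If that point is $\xi_*$, then $w^-=o(1)$ at the atom. Otherwise $|w^-|\ge R/2$ by Lemma~\ref{l:frame}(iv). This proves (A3).

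Finally, (ii) holds because the vectors $v_p^j$ converge and $\max\{1,\|g_p\|\}\le\|f_p\|$.
\end{proof}

\subsection{The counterexamples}

\begin{proposition}\label{p:inf}
In either model there is an infinite orbit $(\mu_k,v_k)$ with $\mu_0(\{\xi_*\})=0$ and $\mu_k(X)\ge\frac12$ for all $k$.
\end{proposition}

\begin{proof}
Start from any $n_0\in\Nc$ and $\eps_0=\rho_0=\frac1{100}$. For $j\ge1$, let $n_j,\eps_j,\rho_j,N_j,M_j$ be given by Proposition~\ref{p:block} applied to $n_{j-1},\eps_{j-1},\rho_{j-1}$. Since $\eps_j,\rho_j\le2^{-j}/100$, we have
\[
\prod_{j\ge0}(1+\rho_j)(1-\eps_j)^{-2}\le2.
\]

Fix $J\ge1$. If $w$ is a large positive multiple of $n_J$, then positive stability gives a point $P$ near $\xi_*$ with $w(P)=1$. So there is an $(n_J,\rho_J)$-admissible state $(w,\delta_P)$. Multiplying all measures of a chain by a positive constant gives another chain. We can therefore apply the blocks $J,J-1,\dots,1$ in succession. Lemma~\ref{l:rev} turns the resulting chain into an orbit $(\mu_k^J,v_k^J)$ with $N_1+\dots+N_J$ steps. It has three properties.
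\begin{itemize}
\item Its last measure has mass at least $1$. By \eqref{eq:drop}, so does every $\mu_k^J$.
\item If step $k$ belongs to block $j<J$, then $\|v_k^J\|\le M_j(1+M_{j+1})$. The index $j$ is determined by $k$ alone.
\item We have $\mu_0^J=\kappa\nu$, where $\kappa\le2$ and $(w_0,\nu)$ is $(n_0,\rho_0)$-admissible for some $w_0$ with $\|w_0\|\le M_1$.
\end{itemize}
Choose an open neighborhood $O$ of $\xi_*$ on which every element of $\V$ of norm at most $M_1$ has modulus less than $\frac12$. By the third property and (A2), $\mu_0^J(X)\le3$ and $\mu_0^J(O)\le\frac1{50}$.

As $X$ is compact, a diagonal argument gives a subsequence of $J$ along which $\mu_0^J\to\mu_0$ weak$^*$ and $v_k^J\to v_k$ for every $k$. Put $\mu_k:=\prod_{l<k}|1-v_l|^2\mu_0$. Convergence in $\V$ is uniform on $X$, so \eqref{eq:orbit} passes to the limit, as does the bound $\mu_k(X)\ge1$. Moreover $\mu_k(\{\xi_*\})=\mu_0(\{\xi_*\})\le\frac1{50}$. Since all elements of $\V$ vanish at $\xi_*$, deleting this atom from each $\mu_k$ preserves \eqref{eq:orbit}.
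\end{proof}

\begin{theorem}\label{thm:neg}
Let $\Hi$ be infinite-dimensional. For each of the following forms, there are a set $\Sc$ of that form and a point $x\in\Hi$ such that $(\CC^kx)$ converges to $\Pro_Fx$ weakly but not in norm:
\begin{enumerate}
\item $\Sc=\{\Id,T_2,T_3,T_4\}$, where $T_2,T_3,T_4$ are commuting surjective linear isometries;
\item $\Sc=\{\Id,T^3,T^{-3},T^4,T^{-4}\}$, where $T=\R_{U_2}\R_{U_1}$ for two closed linear subspaces $U_1,U_2$ with $U_1\cap U_2=F$.
\end{enumerate}
In particular, the bounds on $m$ in Theorem~\ref{thm:pos}{\rm(i)} and {\rm(ii)} cannot be raised.
\end{theorem}

\begin{proof}
Take the orbit of Proposition~\ref{p:inf}, in model (C) for (i) and in model (P) for (ii). Let $\Hi_0$ be the complex space $L^2(\mu_0)$ with the real inner product $\re\int f\bar g\,d\mu_0$, and let $x$ be the constant function $1$.

For (i), let $T_{j+1}$ be multiplication by $\zeta_j$. For (ii), let $T$ be multiplication by $\zeta:=y+\ii\sqrt{1-y^2}=e^{\ii\theta}$. In the second case,
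\[
\spn\{1-\zeta^{\pm3},1-\zeta^{\pm4}\}=\V+\spn\{\ii\sin3\theta,\ii\sin4\theta\}.
\]
The orthogonality in \eqref{eq:orbit} extends to this larger space, because the $v_k$ are real-valued. Thus, in both cases, Fact~\ref{f:cc}(ii) with $z=0$ gives by induction
\[
\CC^kx=\prod_{l<k}(1-v_l),\qquad\|\CC^kx\|^2=\mu_k(X)\ge\tfrac12.
\]
Since $\mu_0(\{\xi_*\})=0$, we have $F=\{0\}$. By Fact~\ref{f:cc}(iii), the iterates converge weakly to $0$, and they do not converge in norm.

In case (ii), the maps $f\mapsto\bar f$ and $f\mapsto\zeta\bar f$ are real-linear isometric involutions. Hence they are the reflectors of their fixed point spaces $U_1$ and $U_2$. We have $T=\R_{U_2}\R_{U_1}$ and $U_1\cap U_2\subseteq\Fix T=\{0\}$.

Finally, $\Hi_0$ is separable, so it can be identified with a closed subspace of $\Hi$. Extend all the operators by the identity on $\Hi_0^\perp$.
\end{proof}

\section{Concluding remarks}

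The weak convergence in \cite[Theorem~4.7]{BOW} can be upgraded to norm convergence for all commuting families of at most $m$ isometries if and only if $m\le3$. For families of at most $m$ powers of one isometry, it can be upgraded if and only if $m\le4$. Theorem~\ref{thm:pos}(iii) shows that the gaps between the exponents in Theorem~\ref{thm:neg}(ii) are essential. It also shows that the method induced by $\{\Id,\R_{U_2}\R_{U_1},\dots,(\R_{U_2}\R_{U_1})^l\}$ converges in norm for every $l$ and all intersecting closed affine subspaces $U_1,U_2$. The cases $l=1,2$ are studied in \cite[Proposition~5.19]{BOW} under the assumption that the sum of the parallel subspaces is closed.

For $m=2$ the mapping $\CC$ equals $\frac12(\Id+T_2)$, and norm convergence is classical. The case of three isometries that do not commute is not decided by our arguments.

\end{document}
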